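# The trade-off between memory and lookup cost in parameter sharing: one sparse recovery map for all embedding tables

Claude

*Autonomous unpublished manuscript*

## Abstract

Parameter sharing replaces an $n\times d$ embedding table by a small trainable array and a fixed recovery map. Desai and Shrivastava showed that, for any one table $E$, a random Johnson–Lindenstrauss map recovers every row to error $\epsilon$ from $O(d\,\sigma(E)^2(d+\log n)/\epsilon^2)$ parameters, where $\sigma(E)$ is the spectral norm. Even with the sparsest such maps, the number of parameters read per lookup grows with $\sigma(E)$.

We construct one linear map that serves all tables with rows of norm at most 1 and squared Frobenius norm at most $k$. With $\ell=\log(en/k)$, it has $O(k(d+\ell)/\epsilon^2)$ parameters, and a lookup reads only $O(d+\sqrt{\ell(d+\ell)}/\epsilon)$ of them. For small constant $\epsilon$, this memory is optimal among linear maps, and so is the number of reads at that memory. For maps with random signs we also prove that $\Omega(\sqrt d/\epsilon)$ reads are necessary at high compression.

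## 1 Introduction

The embedding tables of a recommendation model are often too large for one device. Parameter sharing addresses this by (1) hashing single weights [2], (2) composing rows from smaller tables [3], or (3) hashing chunks of rows [4]. In each case the recovery map is chosen before training. Two costs matter: the number of trainable parameters, and the number of them that a lookup reads and a gradient step updates.

Desai and Shrivastava [1] formalized this as the parameter sharing setup (PSS). Their main theorem stores $SE$, where $S$ is a Johnson–Lindenstrauss transform (JLT) of accuracy $\epsilon/\sigma(E)$. It has three limitations.

- The table must be fixed before $S$ is drawn.
- The memory scales with $d\,\sigma(E)^2$, which can be $d$ times larger than $\|E\|_F^2$.
- Lookups get more expensive as the table gains mass. A substantially compressing JLT of this accuracy has a column with $\Omega(\sigma(E)/\epsilon)$ nonzeros [7]. That lookup reads $\Omega(d\,\sigma(E)/\epsilon)$ parameters, whereas practical schemes read about $d$.

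This paper asks, "Can one recovery map have optimal memory, serve every table, and read few parameters?" We show that it can. For example, take $d=\Theta(\log n)$, a small constant $\epsilon$, rows of norm at most 1, and $\|E\|_F^2=\sqrt n$. The JLT construction reads $\Omega(n^{1/4})$ parameters, and ours reads $O(\log n)$.

## 2 Theory of universal parameter-shared embedding tables

### 2.1 Linear parameter sharing setup

A *linear recovery map* with $m$ parameters has the form
$$\mathcal M(M,i)=\sum_{r=1}^m M_r\,a_{ri},\qquad M\in\mathbb R^m,\quad a_{ri}\in\mathbb R^d,\quad i\in[n].$$
We call the indices $r$ *cells* and the indices $i$ *tokens*. The map *reads $T$ parameters* if every token has at most $T$ nonzero coefficients $a_{ri}$. We write $\|\cdot\|$ for the Euclidean norm of a vector and the spectral norm of a matrix.

**Definition 1 ($(1\pm\epsilon)$ PSS [1]).** The pair $(M,\mathcal M)$ is a $(1\pm\epsilon)$ PSS for $E$ if $|\langle\mathcal M(M,i)-E[i],x\rangle|\le\epsilon\|x\|$ for all $i$ and $x$. Equivalently, $\|\mathcal M(M,i)-E[i]\|\le\epsilon$ for all $i$. We say that $\mathcal M$ *serves* $E$ if such an $M$ exists.

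**Definition 2 (Universal map).** For an integer $1\le k\le n$, let
$$\mathcal E_k=\{E\in\mathbb R^{n\times d}:\ \max_i\|E[i]\|\le1,\ \|E\|_F^2\le k\}.$$
A map is *universal* for $\mathcal E_k$ if it serves every table in $\mathcal E_k$.

The bound on the rows only fixes the unit in which $\epsilon$ is measured.

### 2.2 Universal $(1\pm\epsilon)$ PSS via signed expanders

Fix $\epsilon,\delta\in(0,1)$ and a large absolute constant $K$. Put
$$\ell=\ln\frac{en}{k\delta},\qquad D=d+\ell,\qquad T=\Big\lceil K\big(D+\sqrt{\ell D}/\epsilon\big)\Big\rceil .$$
Let $q$ be the largest power of two not exceeding $K^2kD/(\epsilon^2T)$. The memory has $T$ layers of $q$ scalar cells, so $m=Tq$. Draw the following independently:

- a $2kT$-wise independent uniform hash function $h:[n]\times[T]\to[q]$;
- for each cell $r$, its own 4-wise independent uniform sign function $\xi_r:[n]\to\{\pm1\}$;
- a uniform matrix $\Gamma\in\{\pm1\}^{T\times d}$ with rows $\gamma_1,\dots,\gamma_T$.

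In layer $t$, token $i$ reads the cell $r(i,t)=(t,h(i,t))$. A lookup gathers these scalars, flips their signs, and multiplies by the shared matrix:
$$\mathcal M(M,i)=\frac1{\sqrt T}\sum_{t=1}^T\xi_{r(i,t)}(i)\,M_{r(i,t)}\,\gamma_t. \tag{1}$$

**Theorem 1.** *With probability at least $1-\delta$, the map (1) is universal for $\mathcal E_k$, and every $E\in\mathcal E_k$ is served by some $M$ with $\|M\|=O(\sqrt k)$. Its memory and reads are*
$$m=O\!\left(\frac{k(d+\ell)}{\epsilon^2}\right),\qquad T=O\!\left(d+\frac{\sqrt{\ell(d+\ell)}}{\epsilon}\right).$$

*Proof.* See Appendix A. By duality, it suffices to bound the adjoint of (1) from below on tables whose mass lies on few rows. Expansion handles the $k$ longest rows. The remaining mass can occupy about $k/\epsilon^2$ rows, which in general are too many to expand. For these we use a small-ball argument with a separate truncation level in each cell. The levels are defined by averaging over random sets of at most $k$ tokens, which do expand. ∎

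**Corollary.** *Let $E$ have maximum row norm 1. The map (1) with $k=\lceil\|E\|_F^2\rceil$ serves $E$ with probability at least $1-\delta$. It has $O(\|E\|_F^2(d+\log(n/\delta))/\epsilon^2)$ parameters and reads $O((d+\log(n/\delta))/\epsilon)$ of them.*

Here $1\le\sigma(E)^2\le\|E\|_F^2\le d\,\sigma(E)^2$. So the memory bound is never of larger order than that of [1], and it is smaller by a factor of up to $d$. The bound on reads is smaller by a factor of order at least $d\,\sigma(E)$ than the one obtained from [1] with the sparse JLT of Kane and Nelson [6].

### 2.3 Limits of linear PSS

**Theorem 2.** *Let $\epsilon\le1/5$, $b=\min\{n,\lfloor k/(25\epsilon^2)\rfloor\}$ and $D_b=d+\ln(en/b)$. Suppose a linear map with $m$ parameters and $T$ reads is universal for $\mathcal E_k$. Then $m\ge bD_b/13$ and $T\ge d/13$. If also $m\le\Lambda bD_b$ with $\Lambda\ge2$, then $T=\Omega(\ln(n/b)/\ln\Lambda)$.*

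*Proof.* Appendix B gives a volume bound and applies it to the tokens that read only a sampled set of cells. ∎

Fix $\delta$ and assume $k\le\epsilon^2n$, since otherwise Theorem 2 forces $m=\Omega(nd)$. The memory in Theorem 1 is then optimal whenever $\log(1/\epsilon)=O(d)$. At that memory, its reads are optimal when $\epsilon$ is constant, and also when $\epsilon\ge\sqrt{\ell/d}$.

For smaller $\epsilon$ we consider maps with random signs. Call a random linear map *sign-balanced* if, conditionally on all the lengths $\|a_{ri}\|$,
$$\mathbb E\big[\langle a_{ri},a_{r'i}\rangle\langle a_{rj},a_{r'j}\rangle\big]=0\qquad(r\ne r',\ i\ne j).$$
This covers arbitrary coefficients multiplied by 4-wise independent signs, including (1). It also covers the map of [1] whenever the entries of $S$ carry independent uniform signs.

**Theorem 3.** *Let $\epsilon\le1/5$, $k\le\epsilon^2n$ and $m\le\sqrt{nkd}/(100\epsilon)$. Suppose a sign-balanced map with $m$ parameters and $T$ reads serves each fixed $E\in\mathcal E_k$ with probability at least $1/2$. Then $T\ge\sqrt d/(4\epsilon)$.*

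*Proof.* See Appendix C. After reweighting, the projection onto the range of the map is close to the map composed with its adjoint. No choice of $M$ can then cancel the errors caused by shared cells. ∎

Thus, if $d\ge\ell$ and $kd/(\epsilon^2n)$ is below a small constant, the reads in Theorem 1 are within $O(\sqrt\ell)$ of the best possible for sign-balanced maps of comparable memory.

### 2.4 Using the universal PSS

**Compressing a trained table.** The array $M$ is found by minimizing $\max_i\|\mathcal M(M,i)-E[i]\|$, a second-order cone program. A linear encoder such as $M=SE$ cannot give universal compression. Indeed, let $P$ be a linear encoder followed by the recovery map. Since $\mathcal E_k$ contains the unit Frobenius ball, every row of $I-P$ must have norm at most $\epsilon$. Hence $nd-m\le\|I-P\|_F^2\le\epsilon^2nd$.

**End-to-end training.** The forward and backward passes for a token touch $T$ parameters and take $O(Td)$ arithmetic operations, apart from hashing. This is at most the corresponding bound for [1] with the JLT of [6]. Theorem 1 concerns what the map can represent and does not address convergence of training.

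**Cost of the mapping.** With polynomial hashing, $h$ takes $2kT\le m$ words and each $\xi_r$ takes four, where a word has $O(\log(nm))$ bits. The map therefore occupies $O(m)$ words, plus $Td$ bits for $\Gamma$. This representation of $h$ is slow to evaluate. Alternatively, when $m\le nd$, [16, Corollary 1] evaluates $h$ in time $O(\log^3(nT))$ using $O(kT\log^3(nT))$ words, with additional failure probability $1/(nT)$.

### 2.5 Universal PSS and existing methods

The table lists orders of magnitude for constant $\delta$, maximum row norm 1, $k=\lceil\|E\|_F^2\rceil\le\epsilon^2n$ and $\sigma=\sigma(E)$.

| Method | Serves | Parameters | Reads |
|---|---|---|---|
| Gaussian JLT [1] | one table | $d\sigma^2(d+\log n)/\epsilon^2$ | all |
| Sparse JLT [1, 6] | one table | $d\sigma^2(d+\log n)/\epsilon^2$ | $d\sigma(d+\log n)/\epsilon$ |
| Dense subspace, dual to [9] | all of $\mathcal E_k$ | $k(d+\log(e\epsilon^2n/k))/\epsilon^2$ | all |
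| **Theorem 1** | all of $\mathcal E_k$ | $k(d+\ell)/\epsilon^2$ | $d+\sqrt{\ell(d+\ell)}/\epsilon$ |

- **Widths.** The least memory of a universal linear map is a Kolmogorov width problem. The results of Kashin and of Garnaev and Gluskin [8], and their block version by Dirksen and Ullrich [9], give the third row by duality. Our memory bound alone is therefore not new, and the memory part of Theorem 2 is a variant of their lower bounds. The contribution is to attain that memory with few reads.
- **Expanders.** For $d=1$, dualizing Berinde et al. [10] gives our parameters for the smaller class with $\max_i|E[i]|\le1$ and $\sum_i|E[i]|\le k$. Lemma 6 extends their argument to vector rows. Expanders are used for block-sparse recovery in [11]. Our layered hash layout is the one in [6].
- **Small-ball estimates.** Lemma 4 is a form of Mendelson's method [12]. Its usual form deteriorates for sparse matrices, as discussed in [13]. The cell-dependent levels in Lemma 7 avoid this loss.
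- **Sparsity lower bounds.** Cell sampling goes back to Siegel [15], and Nachin [19] proved a logarithmic sparsity bound for scalar sparse recovery. The projection step in Theorem 3 is related to the analysis of randomly signed biregular matrices in [14]. Our reweighting is modelled on Cohen et al. [17].
- **Other sharing schemes.** Later work analyzes parameter sharing for linear models [5] and learns the map from data [20]. Nonlinear or table-dependent maps, such as a dictionary of the rows longer than $\epsilon$, lie outside our lower bounds.

## 3 Conclusion

One linear recovery map can serve every table of a given Frobenius norm with essentially optimal memory, and its number of reads need not grow with that norm. At constant accuracy both costs are determined up to constants. For small $\epsilon$, a logarithmic gap in the reads remains, and we do not know whether Theorem 3 holds without the sign condition.

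## References

[1] A. Desai, A. Shrivastava. The trade-offs of model size in large recommendation models. arXiv:2207.10731, 2022.

[2] W. Chen, J. Wilson, S. Tyree, K. Weinberger, Y. Chen. Compressing neural networks with the hashing trick. ICML 2015.

[3] H.-J. M. Shi, D. Mudigere, M. Naumov, J. Yang. Compositional embeddings using complementary partitions for memory-efficient recommendation systems. KDD 2020.

[4] A. Desai, L. Chou, A. Shrivastava. Random Offset Block Embedding Array (ROBE). arXiv:2108.02191.

[5] A. Desai, A. Shrivastava. In defense of parameter sharing for model-compression. arXiv:2310.11611.

[6] D. Kane, J. Nelson. Sparser Johnson–Lindenstrauss transforms. J. ACM, 2014.

[7] J. Nelson, H. L. Nguyễn. Sparsity lower bounds for dimensionality reducing maps. STOC 2013.

[8] B. Kashin. Izv. Akad. Nauk SSSR Ser. Mat. 41, 1977; A. Garnaev, E. Gluskin. Dokl. Akad. Nauk SSSR 277, 1984.

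[9] S. Dirksen, T. Ullrich. Gelfand numbers related to structured sparsity and Besov space embeddings with small mixed smoothness. J. Complexity, 2018.

[10] R. Berinde, A. Gilbert, P. Indyk, H. Karloff, M. Strauss. Combining geometry and combinatorics: a unified approach to sparse signal recovery. Allerton 2008.

[11] A. Kyrillidis et al. Convex block-sparse linear regression with expanders – provably. arXiv:1603.06313.

[12] S. Mendelson. Learning without concentration. J. ACM, 2015.

[13] P. Abdalla. Robust sparse recovery with sparse Bernoulli matrices via expanders. arXiv:2112.14148.

[14] V. Guruswami, P. Manohar, J. Mosheiff. $\ell_p$-spread and restricted isometry properties of sparse random matrices. arXiv:2108.13578.

[15] A. Siegel. On universal classes of extremely random constant-time hash functions. SIAM J. Comput., 2004.

[16] T. Christiani, R. Pagh, M. Thorup. From independence to expansion and back again. STOC 2015; arXiv:1506.03676.

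[17] M. Cohen et al. Uniform sampling for matrix approximation. ITCS 2015.

[18] M. Ledoux, M. Talagrand. *Probability in Banach Spaces.* Springer, 1991.

[19] M. Nachin. Lower bounds on the column sparsity of sparse recovery matrices. MIT thesis, 2010.

[20] H. Tsang, T. Ahle. Clustering the sketch: dynamic compression for embedding tables. NeurIPS 2023.

## Appendix A. Proof of Theorem 1

The letter $C$ denotes absolute constants that do not depend on $K$, and $K$ is taken sufficiently large. Put $\kappa=kT/q$. The definitions give $T\le3KD/\epsilon$ and $1\le\kappa K^2D/(\epsilon T)^2\le2$. Hence
$$T\ge KD,\qquad T\ge K\ell/\epsilon,\qquad \ell\le\kappa\le6\epsilon T/K,\qquad \kappa(d+\kappa)\le38(\epsilon T/K)^2. \tag{2}$$
The bounds on $m$ and $T$ are immediate, so it remains to prove universality with the stated bound on $\|M\|$.

Let $N_i$ be the set of cells read by token $i$, and let $N(H)=\bigcup_{i\in H}N_i$. For $i\notin H$, let $L_i(H)\subseteq[T]$ be the set of layers in which $i$ reads a cell of $N(H)$. For $i\in H$, put $L_i(H)=\emptyset$. Write $\Gamma_L$ for the submatrix with rows in $L$, and $\gamma_r=\gamma_t$ for a cell $r$ in layer $t$.

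For a table $X$ with rows $x_i$, put
$$u_i=\|x_i\|,\qquad Z_r(X)=\sum_{i:\,r\in N_i}\xi_r(i)\langle\gamma_r,x_i\rangle .$$
The adjoint of (1) is $T^{-1/2}Z$. The *head* $H_X$ consists of the $k$ tokens with largest $u_i$, with ties broken by index. The other tokens form the *tail*.

### A.1 Tools

Suppose $y_i\ge0$ and $\sum_{i\in I}y_i\le k\bar y$ whenever $|I|\le k$. Then
$$\sum_{i\notin H_X}u_iy_i\le\bar y\,\|u\|_1. \tag{3}$$
To see this, sort $u$ in decreasing order and cut it into blocks of size $k$. Each tail entry is at most the average of the preceding block.

If a real random variable satisfies $\mathbb EZ^4\le3(\mathbb EZ^2)^2$, then
$$\mathbb E\min(Z^2,\theta^2)\ge\tfrac13\min(\mathbb EZ^2,\theta^2). \tag{4}$$
When the right side is positive, apply $\min(y,\theta^2)\ge y-y^2/(4\theta^2)$ to $y=\frac23\min(1,\theta^2/\mathbb EZ^2)Z^2\le Z^2$. The moment condition holds for every linear combination of 4-wise independent signs.

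**Lemma 4.** *Let $Z_r$ be independent random linear functionals, each with finitely many possible values. Let $\mathcal X$ be a bounded symmetric set, let $\theta_r\ge0$, and put $f(X)=\sum_r\min(Z_r(X)^2,\theta_r^2)$. Let $s_r$ be fresh independent uniform signs. For $U>0$, with probability at least $1-e^{-U}$,*
$$\sup_{X\in\mathcal X}\big(\mathbb Ef(X)-f(X)\big)\le8\,\mathbb E\sup_{X\in\mathcal X}\sum_rs_r\theta_rZ_r(X)+\Big(U\sum_r\theta_r^4\Big)^{1/2}.$$

*Proof.* The function $z\mapsto\min(z^2,\theta_r^2)$ is $2\theta_r$-Lipschitz and vanishes at 0. Symmetrization and contraction [18, Theorem 4.12] bound the mean of the left side by the first term. Changing $Z_r$ changes the left side by at most $\theta_r^2$, so McDiarmid's inequality gives the second term. ∎

We also use [18, Theorem 4.7]. If $w=\sum_rs_rv_r$ for fixed vectors $v_r$, and $Q=\sum_rv_rv_r^\top\neq0$, then $\|w\|$ exceeds its median by more than $x\sqrt{\|Q\|}$ with probability at most $4e^{-x^2/8}$. The median is at most $\sqrt{2\operatorname{tr}Q}$.

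Put $\nu^2=\operatorname{tr}Q+\ell\|Q\|$. Since $\sqrt{2\operatorname{tr}Q}+\sqrt{8\ell\|Q\|}\le4\nu$, integrating the tail gives
$$\mathbb E(\|w\|-4\nu)_+^2\le32e^{-\ell}\|Q\|\le32(k/n)\nu^2. \tag{5}$$

### A.2 The hash function and the shared matrix

**Lemma 5.** *With probability at least $1-6e^{-3\ell}$ over $h$ and $\Gamma$, the following hold.*

*(P1) $\|\Gamma\|\le10\sqrt T$, and $\sum_t\min(\langle\gamma_t,v\rangle^2,1)\ge T/4$ for every unit vector $v$.*

*(P2) $|N(H)|\ge(T-20\kappa)|H|$ whenever $|H|\le k$.*

*(P3) Whenever $|H|,|I|\le k$,*
$$\sum_{i\in I}|L_i(H)|\le7k\kappa,\qquad \sum_{i\in I}\|\Gamma_{L_i(H)}\|^2\le448k(d+\kappa).$$

*Proof.* We exclude six events, each of probability at most $e^{-3\ell}$.

Let $G$ be a uniform $b\times d$ sign matrix. Its norm is at most twice the maximum of $\langle y,Gx\rangle$ over $1/4$-nets of the two unit spheres, of sizes at most $9^b$ and $9^d$. Each such form $Y$ satisfies $\mathbb Ee^{Y^2/4}\le\sqrt2$. Thus
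$$\mathbb Ee^{\|G\|^2/16}\le e^{3(b+d)}. \tag{6}$$

**(P1).** By (6) and Markov's inequality, $\|\Gamma\|^2\le48(T+D)\le100T$ outside the first event. By (4) and Lemma 4 with $\theta_t=1$, outside the second event the sum in (P1) is at least $T/3-8\sqrt{Td}-\sqrt{3\ell T}\ge T/4$ for all unit $v$.

**(P2).** Let $|H|=b\ge1$, and reveal its $bT$ hash values in turn. Each repeats an earlier cell with conditional probability at most $b/q$. The number of repeats is dominated by a binomial variable of mean $\kappa b^2/k$. It reaches $20\kappa b$ with probability at most
$$\big(eb/(20k)\big)^{20\kappa b}\le e^{-20\ell b}(b/k)^b.$$
There are at most $e^{\ell b}(k/b)^b$ such sets. Summing over $b$ bounds the third event.

**(P3).** Let $L$ contain each layer independently with probability $k/q$, so that $\mathbb E|L|=\kappa$. Then $\mathbb Ee^{|L|}\le e^{2\kappa}$. Also, (6) gives $\mathbb E_\Gamma\mathbb E_Le^{\|\Gamma_L\|^2/16}\le e^{3d+20\kappa}$. By Markov's inequality, outside the fourth event $\Gamma$ satisfies
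$$\mathbb E_Le^{\|\Gamma_L\|^2/16}\le e^{3d+23\kappa}.$$

Fix such a $\Gamma$, fix $H$ and $I$, and condition on the hash values of $H$. By $2kT$-wise independence, the sets $L_i(H)$ for $i\in I\setminus H$ can be coupled inside independent copies of $L$. Both $|L|$ and $\|\Gamma_L\|$ increase with $L$. By Markov's inequality for the exponential moments, each bound in (P3) fails with probability at most $e^{-5k\kappa}$. There are at most $e^{2k\ell}$ pairs $(H,I)$, which bounds the last two events. ∎

From now on, fix $h$ and $\Gamma$ satisfying (P1)–(P3).

### A.3 The head

**Lemma 6.** *For every choice of signs and every $X$, with $H=H_X$,*
$$\|u_H\|_1\le8\sqrt{k/T}\,\|Z(X)\|+C\epsilon\|u\|_1/K .$$

*Proof.* Relabel the tokens so that $u_1\ge u_2\ge\cdots$ and $H=[k]$. Put $R_i=L_i([i-1])$. In each cell of $N(H)$, keep the term of its first reader and subtract the absolute values of the other terms. This gives
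$$\sum_{r\in N(H)}|Z_r(X)|\ge\sum_{i\in H}\big(\|\Gamma x_i\|_1-2\|\Gamma_{R_i}x_i\|_1\big)-\sum_{i\notin H}\|\Gamma_{L_i(H)}x_i\|_1 .$$
By (P1) and $|z|\ge\min(z^2,1)$, we have $\|\Gamma x_i\|_1\ge Tu_i/4$. For any $L$, we also have $\|\Gamma_Lx_i\|_1\le\sqrt{|L|}\,\|\Gamma_L\|u_i$.

For $b\le k$, (P2) gives $\sum_{i\le b}|R_i|=bT-|N([b])|\le20\kappa b$. Hence $\sum_{i\le b}\sqrt{|R_i|}\le b\sqrt{20\kappa}$. Summation by parts yields $\sum_{i\in H}u_i\sqrt{|R_i|}\le\sqrt{20\kappa}\,\|u_H\|_1$. The first sum on the right is therefore at least
$$\big(T/4-20\sqrt{20\kappa T}\big)\|u_H\|_1\ge T\|u_H\|_1/8 .$$

By Cauchy–Schwarz, (P3) and (2), the numbers $y_i=\sqrt{|L_i(H)|}\,\|\Gamma_{L_i(H)}\|$ satisfy the hypothesis of (3) with $\bar y=C\epsilon T/K$. So the second sum is at most $C\epsilon T\|u\|_1/K$. Finally, the left side is at most $\sqrt{kT}\,\|Z(X)\|$. ∎

### A.4 The tail

Let $\mathcal X$ be the set of tables satisfying
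$$\sum_{i\in H_X}u_i\le k/\sqrt K,\qquad \sum_{i\notin H_X}u_i^2=k,\qquad \|u\|_1\le2k/\epsilon .$$

**Lemma 7.** *With probability at least $1-2e^{-3\ell}$ over the signs, $\|Z(X)\|^2\ge kT/200$ for all $X\in\mathcal X$.*

*Proof.* We may assume that $\mathcal X$ is nonempty.

**Step 1: profiles.** Put $\alpha=\epsilon/4$. A *profile* of level $\lambda\in\{1,\alpha\}$ is a vector $p\in[0,\lambda]^n$ whose entries are integer multiples of $\alpha\lambda$ and whose sum lies in $[k/8,k]$. It *fits* $X$ if $p_i\le u_i^2$ for all $i$.

Every $X\in\mathcal X$ has a fitting profile. Its tail entries are at most the head average, hence at most 1. Entries below $\alpha$ contribute at most $\alpha\|u\|_1\le k/2$ to $\sum u_i^2$. So for one of the two levels, the tail entries with $u_i^2\in[\alpha\lambda,\lambda]$ contribute at least $k/4$. Round these squares down to multiples of $\alpha\lambda$, which loses at most half, and set all other entries to zero.

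With $B=\lfloor k/(\alpha\lambda)\rfloor\ge k$, the number of profiles of level $\lambda$ is at most
$$\binom{n+B}{B}\le(2en/k)^B\le e^{2\ell B}.$$

**Step 2: truncation levels.** Fix a profile $p$. The polytope $\{p\in[0,1]^n:\sum p_i\le k\}$ has $0/1$ vertices. Hence there is a random set $J$ with $|J|\le k$ and $\Pr[i\in J]=p_i$. Define
$$\theta_r^2=\Pr_J[r\in N(J)],\qquad f(X)=\sum_r\min(Z_r(X)^2,\theta_r^2),$$
$$V_i=\sum_{r\in N_i}\theta_r^2,\qquad Q_i=\sum_{r\in N_i}\theta_r^2\gamma_r\gamma_r^\top .$$
Then $\operatorname{tr}Q_i=dV_i$. Splitting according to whether $i\in J$, and using convexity of the norm, gives
$$V_i=Tp_i+\mathbb E_J|L_i(J)|,\qquad \|Q_i\|\le100Tp_i+\mathbb E_J\|\Gamma_{L_i(J)}\|^2. \tag{7}$$
We apply Lemma 4 with $U=5\ell B$. The next three steps estimate its terms.

**Step 3: the mean.** Suppose $p$ fits $X$, and put $v_i=x_i/u_i$ when $p_i>0$. For $r\in N(J)$, let $o(r)$ be the smallest token of $J$ that reads $r$. Put
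$$y_r=\mathbb E_J\big[\mathbf 1_{r\in N(J)}\min(\langle\gamma_r,v_{o(r)}\rangle^2,1)\big].$$
Then $y_r\le\theta_r^2$. Since $p_i\le u_i^2$, also
$$y_r\le\sum_{i:\,r\in N_i,\ p_i>0}p_i\langle\gamma_r,v_i\rangle^2\le\mathbb EZ_r(X)^2.$$

For fixed $J$, (P1) shows that the truncated squares over all pairs $(i,r)$ with $i\in J$ and $r\in N_i$ sum to at least $T|J|/4$. Keeping one reader per cell discards at most $20\kappa|J|$ terms by (P2), each at most 1. By (4),
$$\mathbb Ef(X)\ge\tfrac13\sum_ry_r\ge\tfrac13(T/4-20\kappa)\,k/8\ge kT/192. \tag{8}$$

**Step 4: the deviation.** We have $\theta_r^2\le\sum_{i:\,r\in N_i}p_i$. Let $J'$ be an independent copy of $J$. By (7) and (P3),
$$\sum_r\theta_r^4\le\sum_ip_iV_i=T\sum_ip_i^2+\mathbb E_{J,J'}\sum_{i\in J'}|L_i(J)|\le k(T\lambda+7\kappa).$$
Using $\lambda\ge\alpha$ and (2),
$$U\sum_r\theta_r^4\le5k^2\big(\ell T/\alpha+7\ell\kappa/\alpha^2\big)\le Ck^2T^2/K. \tag{9}$$

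**Step 5: the supremum.** Write
$$\sum_rs_r\theta_rZ_r(X)=\sum_i\langle w_i,x_i\rangle,\qquad w_i=\sum_{r\in N_i}s_r\xi_r(i)\theta_r\gamma_r .$$
Each $w_i$ is a sum with independent uniform signs and covariance $Q_i$. No independence between different $w_i$ is needed. By (P1), $\|w_i\|\le10T$, so the head of any $X\in\mathcal X$ contributes at most $10kT/\sqrt K$.

Put $\nu_i^2=dV_i+\ell\|Q_i\|$ and $Y_i=(\|w_i\|-4\nu_i)_+$. By (7),
$$\nu_i^2\le100DTp_i+\mu_i^2,\qquad \mu_i^2:=\mathbb E_J\big[d|L_i(J)|+\ell\|\Gamma_{L_i(J)}\|^2\big].$$
By (P3) and (2), $\sum_{i\in I}\mu_i^2\le Ck(\epsilon T/K)^2$ whenever $|I|\le k$. This has two consequences. First, (3) applies to $(\mu_i)$ with $\bar y=C\epsilon T/K$. Second, averaging over sets of size $k$ gives $(k/n)\sum_i\mu_i^2\le Ck(\epsilon T/K)^2$.

The tail of any $X\in\mathcal X$ therefore contributes at most
$$\sum_{i\notin H_X}u_i\big(40\sqrt{DTp_i}+4\mu_i+Y_i\big)\le40k\sqrt{DT}+CkT/K+\sqrt k\,\|Y\| .$$
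By (5), $\mathbb E\|Y\|^2\le32(k/n)\sum_i\nu_i^2\le CkT^2/K$. Thus
$$\mathbb E\sup_{X\in\mathcal X}\sum_rs_r\theta_rZ_r(X)\le CkT/\sqrt K. \tag{10}$$

**Step 6: union bound.** For each level, the probability that Lemma 4 fails for some profile is at most $e^{2\ell B-5\ell B}\le e^{-3\ell}$. Otherwise, take any $X\in\mathcal X$ and a profile that fits it. By (8)–(10),
$$\|Z(X)\|^2\ge f(X)\ge kT\big(1/192-C/\sqrt K\big)\ge kT/200 .\qquad∎$$

### A.5 Duality

Lemmas 5 and 7 hold together except with probability $8e^{-3\ell}\le\delta$. We claim that then, for all $E\in\mathcal E_k$ and all $X$,
$$\langle E,X\rangle\le\epsilon\|u\|_1+16\sqrt{Kk/T}\,\|Z(X)\|. \tag{11}$$
Put $A_1=\sum_{i\in H_X}u_i$ and $A_2=(k\sum_{i\notin H_X}u_i^2)^{1/2}$. Then $\langle E,X\rangle\le A_1+A_2$.

If $A_2\le\max(\sqrt KA_1,\epsilon\|u\|_1/2)$, then $A_1+A_2\le2\sqrt KA_1+\epsilon\|u\|_1/2$, and Lemma 6 gives (11). Otherwise, rescale $X$ so that $A_2=k$. Then $X\in\mathcal X$, and Lemma 7 gives $A_1+A_2\le2k\le30\sqrt{k/T}\,\|Z(X)\|$. This proves (11).

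The right side of (11) is the support function of the compact convex set
$$\big\{\mathcal M(M,\cdot)+R:\ \|M\|\le16\sqrt{Kk},\ \max_i\|R[i]\|\le\epsilon\big\}.$$
By the separation theorem, this set contains every $E\in\mathcal E_k$. ∎

## Appendix B. Proof of Theorem 2

**Claim.** Suppose a linear map with $m'$ parameters on $n'\ge b'$ tokens serves every table that has $b'$ rows of norm $5\epsilon$ and all other rows zero. Then $m'\ge b'(d+\ln(en'/b'))/13$.

*Proof.* Draw such a table $E$ with uniform support and with independent nonzero rows uniform in $\{\pm5\epsilon/\sqrt d\}^d$. Measure distances by the maximum row norm. The recovered table lies in the ball of radius $6\epsilon$ in the range of the map. That ball has an $\epsilon$-net of size at most $13^{m'}$, so $E$ is always within $2\epsilon$ of a net point.

Fix a net point $Y$. If $E$ is within $2\epsilon$ of $Y$, its support is $\{i:\|Y[i]\|>2\epsilon\}$. On that support, $\langle E[i],Y[i]/\|Y[i]\|\rangle\ge\sqrt{21}\,\epsilon$. By Hoeffding's inequality, this has probability at most $e^{-0.42d}$ for each row. Therefore
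$$1\le13^{m'}\binom{n'}{b'}^{-1}e^{-0.42b'd}.$$
So $m'\ln13\ge0.21\,b'(d+\ln(en'/b'))$, which implies the claim. ∎

For $b'\le b$, these tables lie in $\mathcal E_k$ after padding with zero rows. Taking $(n',b')=(n,b)$ gives $m\ge bD_b/13$. Restricting the map to one token and the cells it reads gives $T\ge d/13$.

For the last assertion, put $m'=\lfloor bD_b/52\rfloor\le m$. If $T>m'$, then $T\ge D_b/52$ and we are done. Otherwise $m'\ge T\ge1$, so $m'\ge bD_b/104$. A uniform set of $m'$ cells contains all cells read by a given token with probability at least
$$\binom{m'}T\Big/\binom mT\ge\Big(\frac{m'}{em}\Big)^T\ge(104e\Lambda)^{-T}.$$
Hence some set of $m'$ cells contains all the reads of $n'\ge n(104e\Lambda)^{-T}$ tokens. If $n'\ge\sqrt{nb}$, the claim applied to these tokens gives $m'\ge bD_b/26$, a contradiction. Thus $(104e\Lambda)^T>\sqrt{n/b}$. ∎

## Appendix C. Proof of Theorem 3

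**Lemma 8.** *Let $c_{ri}\ge0$ for $r\in[m]$, $i\in[n]$, and let $\eta>0$. There is $\omega\in[0,1]^n$, with at most $m/\eta$ entries below 1, such that $\lambda_r=\sum_i\omega_ic_{ri}$ satisfies*
$$\sum_{r:\,\lambda_r>0}\omega_ic_{ri}/\lambda_r\le\eta\quad\text{for every }i.$$

*Proof.* For $\zeta>0$, maximize $\eta\sum_i\ln\omega_i-\sum_r\ln(\zeta+\lambda_r)$ over $(0,1]^n$. The maximum is attained because the objective tends to $-\infty$ as any $\omega_i\to0$. At a maximizer,
$$\sum_r\omega_ic_{ri}/(\zeta+\lambda_r)\le\eta,$$
with equality if $\omega_i<1$. The left sides sum over $i$ to at most $m$, so at most $m/\eta$ weights are below 1.

Let $\zeta\to0$ along a sequence on which $\omega$ converges and the set of weights below 1 is constant. The terms whose limiting $\lambda_r$ is positive converge. The other terms are nonnegative and may be dropped. ∎

Apply the lemma with $c_{ri}=\|a_{ri}\|^2$ and $\eta=100m/n$. The weights depend only on the lengths, and $G=\{i:\omega_i=1\}$ has at least $0.99n$ elements.

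Let $B$ be the matrix with $nd$ columns and one row for each $r$ with $\lambda_r>0$, whose $1\times d$ blocks are $B_{ri}=\sqrt{\omega_i/\lambda_r}\,a_{ri}^\top$. Its rows are unit vectors, and $\sum_r\|B_{ri}\|^2\le\eta$ for every $i$. Let $\Pi$ be the orthogonal projection onto its row space. The matrices $B^\top B$ and $BB^\top$ have the same nonzero eigenvalues. Sign balance removes the cross terms between different tokens, so
$$\mathbb E\|\Pi-B^\top B\|_F^2\le\mathbb E\|BB^\top-I\|_F^2=\mathbb E\sum_i\sum_{r\ne r'}\langle B_{ri},B_{r'i}\rangle^2\le\eta m. \tag{12}$$

Independently of the map, draw $E\in\mathcal E_k$ with a uniform support $H$ of size $k$ and independent uniform unit rows on $H$. Let $W\in\mathbb R^{nd}$ have blocks $\sqrt{\omega_i}E[i]$. Given the map, $\mathbb E\,WW^\top\preceq\frac k{nd}I$.

With probability at least $1/2$, the map serves $E$. In that case, multiply the $i$th recovered row by $\sqrt{\omega_i}$. This gives a vector $W+R$ in the row space of $B$, whose blocks satisfy $\|R_i\|\le\epsilon$. Hence $\langle W,W+R\rangle=\langle\Pi W,W+R\rangle$. The left side is at least $|H\cap G|-\epsilon k$. Writing $\Pi=B^\top B+(\Pi-B^\top B)$ in the term $\langle\Pi W,R\rangle$, we obtain
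$$(1-\epsilon)k\le|H\setminus G|+\|\Pi W\|^2+\epsilon\sqrt n\,\|(\Pi-B^\top B)W\|+\epsilon\sum_i\|(B^\top BW)_i\|. \tag{13}$$
The right side is always nonnegative, so its unconditional mean is at least $0.4k$.

By (12) and the assumptions on $m$ and $k$, the means of its first three terms are at most
$$0.01k,\qquad \frac{km}{nd}\le0.01k,\qquad 10\epsilon m\sqrt{\frac k{nd}}\le0.1k .$$

For the last term, condition on the map and put $\beta_r=\sum_i\|B_{ri}\|$. Then $\mathbb E|(BW)_r|\le k\beta_r/(n\sqrt d)$. Since row $r$ is a unit vector, $\beta_r^2$ is at most the number of tokens that read $r$. Thus $\sum_r\beta_r^2\le nT$, and
$$\mathbb E\sum_i\|(B^\top BW)_i\|\le\sum_r\beta_r\,\mathbb E|(BW)_r|\le kT/\sqrt d .$$
Combining these estimates gives $0.4k\le0.12k+\epsilon kT/\sqrt d$. Therefore $T\ge\sqrt d/(4\epsilon)$. ∎
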